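\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[margin=1in]{geometry}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathbb K}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\begin{center}
{\Large\bf The domain of convergence of motion planning\\[0.5ex]
by flatness and finite differences\\[0.5ex]
for 1D parabolic equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
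\noindent
We study the following method for steering the boundary controlled equation $u_t=\theta u_{xx}+\sigma u_x+\lambda u$ between two states: discretize in space on a uniform grid, prescribe one flat output for all the resulting ODEs, and pass to the limit in their inputs. Chatterjee and Natarajan justified this method for piecewise $C^1$ coefficients and for states on which the $k^{\rm th}$ power of the spatial operator grows like $C^kk!$. We allow growth like $C^k(2k)!$, and we assume only that $\theta>0$ and that $1/\theta$, $\sigma/\theta$, $\lambda/\theta$ are integrable and consistently discretized. We attach a power series to each state and a planar domain $\Omega$ to $\theta$. For sufficiently regular initial states we prove two complementary results. If the series of the final state extends holomorphically to a neighborhood of $\overline\Omega$, then an explicit flat output makes the inputs converge with all their derivatives, at first order when the above three functions have bounded variation. If it does not extend to $\Omega$, then for every flat output matching the two states the inputs grow exponentially along a subsequence. The borderline case is left open. For each equation in our class, divergence occurs for some reachable states. Slowing down the inputs by an amount proportional to the step size restores convergence whenever the series extends past the closure of a certain square strictly contained in $\Omega$.
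\end{abstract}

\section{Introduction}\label{sec1}

Motion planning for a boundary controlled partial differential equation (PDE) means computing an input which moves its state from one prescribed profile to another in a prescribed time. The flatness approach writes the state and the input in terms of a single scalar signal, the flat output, and its derivatives. The two profiles fix the derivatives of this signal at the two ends of the time interval, so the control problem becomes an interpolation problem. In this paper we ask for which final states this approach can be carried out through finite-difference approximations of a linear 1D parabolic PDE.

Flatness was applied directly to the heat equation in \cite{LMR}, and in \cite{MRRa} it was used to prove null controllability for equations with rough coefficients. The states that the heat equation can reach are holomorphic on a square. This was shown in \cite{MRRb}, a converse for slightly larger squares was proved in \cite{DE}, and the reachable space was identified with a Bergman space in \cite{HO}. Equations in a ball are treated in \cite{SW} and, with holomorphic lower order terms, in \cite{ET}. The outputs that the 1D heat equation can track are described in \cite{DL}. These works concern the PDE itself and not its discretizations.

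An alternative is to replace the PDE by an ODE of order $n$ using finite differences, compute an input $f_n$ for this ODE by flatness, and let $n\to\infty$. This was done for the constant coefficient heat equation in \cite{OS} and for some quasilinear equations in \cite{UMK}. The closest work to ours is that of Chatterjee and Natarajan \cite{CN}, whose scheme, flat output and endpoint conditions we adopt. Their main result \cite[Theorem 5.4]{CN} requires piecewise $C^1$ coefficients. It also requires that, for both states $g$ and all $k\geq1$, the functions $\A^kg$ satisfy both homogeneous boundary conditions and $\|\A^kg\|\leq C^kk!$, where $\A$ is the spatial operator. The conclusion is that $f_n$ converges in $C^1$ to an input which performs the transfer. No rate of convergence and no necessary condition are given. For the heat equation the growth condition forces the states to be entire functions, so it is far from the condition for reachability.

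Our main result, Theorem \ref{th:main}, determines the range of validity of this method up to the boundary of a domain. We allow integrable coefficients in the sense of \eqref{eq:coef}, impose no condition on the states at the controlled end, and replace $k!$ by $(2k)!$. Under a regularity assumption on the initial state, which holds after any period of free evolution, the outcome is decided by a power series $F$ built from the final state and a domain $\Omega$ built from the diffusion coefficient $\theta$. The method converges, with an error estimate, if $F$ is holomorphic near $\overline\Omega$. It diverges for every choice of a grid-independent flat output if $F$ is not holomorphic on $\Omega$. In particular, the condition $\|\A^kg\|\leq C(2k)!/R^{2k}$ guarantees convergence for $R>L_*$ and does not for $R<L_*$. The number $L_*$ is explicit and satisfies
\[
 L<L_*\leq\kappa_*L,\qquad L=\int_0^1\theta^{-1/2}\dd x,\qquad \kappa_*=1.0813\ldots
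\]
If $F$ is only holomorphic near the closed square with vertices $\pm L$, $\pm iL$, then the final state is still reachable, and the divergence can be confined to a terminal time layer whose length is of the order of the step size.

Several of our tools come from earlier work. Our flat output is a truncated Laplace transform, as in the classical Borel--Ritt construction \cite{Ba}. The use of the values of the target on the imaginary axis is an idea from \cite{SW}, and its decomposition by Cauchy's formula is in the spirit of \cite{DE}. The potential is removed with a positive solution, as in \cite{MRRa}. Integrals like our function $\Phi$ are familiar from recurrences with slowly varying coefficients \cite{KV}.

Section \ref{sec2} states the problem and describes its solution. Section \ref{sec3} gives upper and lower bounds for the polynomials which express the discrete input through the flat output. Section \ref{sec4} studies the states and the domain $\Omega$. The main result is proved in Section \ref{sec5}. In Section \ref{sec6} we compute $\Omega$ for constant diffusion.

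{\em Notations and definitions}: We write $n\gg1$ for ``all sufficiently large $n$''. The letter $C$ denotes positive constants which do not depend on $n$, on the grid point or on the frequency variables $s$ and $\zeta$. For a compact interval $J$, the Gevrey class $G_\alpha(J)$ consists of the $y\in C^\infty(J)$ with $\sup_J|y^{(k)}|\leq D^{k+1}(k!)^\alpha$ for some $D$ and all $k$. Let
\[
 S=\{\zeta\in\mathbb C:|\Im\zeta|\leq\Re\zeta\},\qquad Q_R=\{z\in\mathbb C:|\Re z|+|\Im z|<R\}.
\]
We use the principal branches of the square root and of $\arcsinh$. The square root maps the closed right half-plane onto $S$, and there $|\sqrt{s_1}-\sqrt{s_2}|\leq|s_1-s_2|^{1/2}$. A power series at $0$ is {\em holomorphic on} an open set if it is the Taylor series of a function holomorphic on that set. It is {\em holomorphic near} a compact set if it is holomorphic on some open neighborhood of that set.

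\section{Problem and solution}\label{sec2}

For $x\in[0,1]$ and $t\in[0,T]$ consider
\begin{align}
 &u_t=\theta(x)u_{xx}+\sigma(x)u_x+\lambda(x)u,\label{eq:pde}\\
 &\alpha_0u_x(0,t)+\beta_0u(0,t)=0,\qquad \alpha_1u_x(1,t)+\beta_1u(1,t)=f(t).\label{eq:bc}
\end{align}
The coefficients are real measurable functions. Throughout the paper we assume that
\begin{equation}\label{eq:coef}
 0<\theta<\infty,\qquad \rho=1/\theta,\quad b=\sigma/\theta,\quad c=\lambda/\theta\quad\text{belong to }L^1(0,1).
\end{equation}
The real vectors $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$ are nonzero. After multiplying them by constants we may suppose that $\alpha_0^2+\beta_0^2=1$, that $\alpha_0>0$ or $\beta_0=-1$, and that $\alpha_1>0$ or $\alpha_1=0<\beta_1$.

Let $X=L^2((0,1);\rho\dd x)$ and $B(x)=\int_0^xb$. For $g\in W^{2,1}(0,1)$ let $\A g=\theta g_{xx}+\sigma g_x+\lambda g$, so that $\rho e^B\A g=(e^Bg_x)_x+e^Bcg$. With the homogeneous boundary conditions, $\A$ is a regular Sturm--Liouville operator. It is self-adjoint and bounded above for the equivalent weight $\rho e^B$, see \cite{Ze}, and so it generates an analytic semigroup $\mathbb T$ on $X$. A {\em state trajectory} is a function $u\in C^1([0,T];X)$ with $u(t)\in W^{2,1}(0,1)$ which satisfies \eqref{eq:pde}--\eqref{eq:bc} for each $t$. Two state trajectories with the same input differ by an orbit of $\mathbb T$. Hence $u(0)$ and $f$ determine $u$.

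Let $\G$ be the set of real functions $g$ such that for some $D>0$ and all $k\geq0$,
\[
 \A^kg\in W^{2,1}(0,1),\quad \alpha_0(\A^kg)_x(0)+\beta_0\A^kg(0)=0,\quad \|\A^kg\|_X\leq D^{k+1}(2k)!.
\]
For $g\in\G$ define
\[
 J_k(g)=\alpha_0\A^kg(0)-\beta_0(\A^kg)_x(0),\qquad F_g(z)=\sum_{k=0}^\infty J_k(g)\frac{z^{2k}}{(2k)!}.
\]
For the heat equation with $(\alpha_0,\beta_0)=(1,0)$, $F_g$ is the Taylor series of $g$ at $0$.

\begin{framed}
\begin{problem}\label{prob}
Given $T>0$ and $u_0,u_T\in\G$, find $f\in C^\infty[0,T]$ for which \eqref{eq:pde}--\eqref{eq:bc} has a state trajectory with $u(0)=u_0$ and $u(T)=u_T$. Decide when such an $f$ is the limit of the inputs given by flatness for the finite-difference scheme below.
\end{problem}
\end{framed}

\subsection{Solution to the motion planning problem}\label{sec2.1}

Let $n\gg1$, $h=1/(n+1)$, $x_j=jh$, $r_0=\alpha_0/(3\alpha_0-2h\beta_0)$ and $q_0=-\beta_0/(\alpha_0-h\beta_0)$. Given real nodal coefficients $\theta_j>0$, $\sigma_j$, $\lambda_j$, which depend on $n$, the scheme is
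\begin{align}
 \dot v_1&=\theta_1\frac{(4r_0-2)v_1+(1-r_0)v_2}{h^2}+(\sigma_1q_0+\lambda_1)v_1,\label{eq:fd1}\\
 \dot v_j&=\theta_j\frac{v_{j+1}-2v_j+v_{j-1}}{h^2}+\sigma_j\frac{v_j-v_{j-1}}h+\lambda_jv_j,\qquad 2\leq j\leq n,\label{eq:fd2}\\
 f_n&=\alpha_1\frac{3v_{n+1}-4v_n+v_{n-1}}{2h}+\beta_1v_{n+1}.\label{eq:fd3}
\end{align}
If the nodal coefficients are the values of $\theta,\sigma,\lambda$ at $x_j$, then eliminating $v_{n+1}$ gives the ODE \cite[Eq. (2.5)]{CN}.

For $2\leq j\leq n$ let $(\rho_j,b_j,c_j)=(1,\sigma_j,\lambda_j)/\theta_j$. For $j=1$ use the same formula divided by $1-r_0$, and for $j=n+1$ take the zero vector. Our consistency assumption is
\begin{equation}\label{eq:delta}
 \delta_n:=h+\max_jh(\rho_j+|b_j|+|c_j|)+\sum_{j=1}^{n+1}\int_{x_{j-1}}^{x_j}\big(|\rho-\rho_j|+|b-b_j|+|c-c_j|\big)\dd x\to0.
\end{equation}
It holds for point values if $\rho,b,c$ are Riemann integrable. It holds under \eqref{eq:coef} alone if $(1,\sigma_j,\lambda_j)/\theta_j$ is the mean of $(\rho,b,c)$ over $[x_{j-1},x_j]$. For both choices, $\delta_n=O(h)$ if $\rho,b,c$ have bounded variation, which is the case in \cite{CN}.

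The flat output of \eqref{eq:fd1}--\eqref{eq:fd3} is $y=(\alpha_0-q_0\beta_0)v_1$. Solving successively for $v_2,\ldots,v_{n+1}$ gives real polynomials $V_j$ and $P_n$, with $\deg P_n=n$, such that
\begin{equation}\label{eq:param}
 v_j=V_j(\partial_t)y,\qquad f_n=P_n(\partial_t)y.
\end{equation}
The method consists in using \eqref{eq:param} with one function $y\in C^\infty[0,T]$, the same for all $n$, which satisfies
\begin{equation}\label{eq:ends}
 y^{(k)}(0)=J_k(u_0),\qquad y^{(k)}(T)=J_k(u_T)\qquad\forall\,k\geq0.
\end{equation}

To describe the outcome, define for $\zeta\in S$
\[
 \Phi(\zeta)=2\int_0^1\arcsinh\frac{\zeta\sqrt{\rho(x)}}2\dd x,\qquad L=\int_0^1\sqrt\rho\dd x,\qquad L_*=\sup_{a>0}\frac{\Re\Phi(a+ia)}a.
\]
A {\em crosscut} is a compact piecewise smooth path in $S\setminus\{0\}$ from the lower edge of $S$ to its upper edge. For $\xi\in\mathbb R$ let
\begin{equation}\label{eq:chi}
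 \chi(\xi)=\sup_{\text{crosscuts }\Gamma}\ \min_{\zeta\in\Gamma}\ \frac{\Re\Phi(\zeta)+\xi\Im\zeta}{\Re\zeta},\qquad
 \Omega=\{z:|\Re z|<\chi(\Im z)\}.
\end{equation}
Thus $\Re z<\chi(\Im z)$ if and only if $\Re(z\zeta)<\Re\Phi(\zeta)$ along some crosscut. The set $\Omega$ depends only on $\theta$.

Fix $\alpha\in(1,2)$ and $\psi\in G_\alpha([0,T])$ with $\psi=1$ on $[0,T/4]$ and $\psi=0$ on $[T/2,T]$. Our flat output is
\begin{equation}\label{eq:y}
 y(t)=\frac{\psi(t)}{\sqrt{4\pi t}}\int_{-R_0}^{R_0}F_{u_0}(\xi)e^{-\frac{\xi^2}{4t}}\dd\xi
 +\frac{\psi(T-t)}{\sqrt{4\pi(T-t)}}\int_{-R_T}^{R_T}F_{u_T}(i\xi)e^{-\frac{\xi^2}{4(T-t)}}\dd\xi .
\end{equation}
Suppose that $F_{u_0}$ is holomorphic near $\overline{Q_{L_*}}$. If $F_{u_T}$ is holomorphic near $\overline\Omega$ and $R_0,R_T$ are slightly larger than $L_*$, then $f_n$ converges at the rate $\delta_n$ to a solution of Problem \ref{prob}. If $F_{u_T}$ is not holomorphic on $\Omega$, then no $y$ satisfying \eqref{eq:ends} gives bounded inputs. These claims are proved in Theorem \ref{th:main}.

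\section{Finite-difference based semi-discretization}\label{sec3}

Let $p_1=q_0V_1$, $p_j=(V_j-V_{j-1})/h$ for $j\geq2$, and $Z_j(s)=(V_j(s),p_j(s))$. Since $2-4r_0=(1-r_0)(1+hq_0)$, the scheme is equivalent to
\begin{gather}
 p_{j+1}=(1-hb_j)p_j+h(s\rho_j-c_j)V_j,\qquad V_{j+1}=V_j+hp_{j+1},\qquad1\leq j\leq n,\label{eq:rec}\\
 Z_1=\frac{(\alpha_0-h\beta_0,\,-\beta_0)}{1-h\alpha_0\beta_0},\qquad P_n=\frac{\alpha_1}2(3p_{n+1}-p_n)+\beta_1V_{n+1}.\label{eq:Pn}
\end{gather}
Write \eqref{eq:rec} as $Z_{j+1}=M_j(s)Z_j$. Let $M_{l,j}=M_j\cdots M_{l+1}$ for $0\leq l\leq j\leq n$, with $M_{j,j}$ the identity.

The continuous counterpart is the solution $\phi(\cdot,s)$ of $\A\phi=s\phi$ determined by
\begin{equation}\label{eq:phi}
 \phi(0,s)=\alpha_0,\qquad\phi_x(x,s)=-\beta_0+\int_0^x\big((s\rho-c)\phi-b\phi_x\big).
\end{equation}
It is an entire $C^1[0,1]$-valued function of $s$. Let $Z=(\phi,\phi_x)$, $P(s)=\alpha_1\phi_x(1,s)+\beta_1\phi(1,s)$ and
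\[
 e_n(s)=|P_n(s)-P(s)|+\max_{1\leq j\leq n+1}|Z_j(s)-Z(x_j,s)|.
\]

\subsection{Preliminary lemmas}

For an interval $I\subset[0,1]$ let $L(I)=\int_I\sqrt\rho$ and $\Phi_h(\zeta;I)=\frac2h\int_I\arcsinh(h\zeta\sqrt\rho/2)\dd x$. We abbreviate $\Phi_h(\zeta;[0,1])=\Phi(h\zeta)/h$ to $\Phi_h(\zeta)$.

\begin{framed}
\begin{lemma}\label{lm:Phi}
On $S$, the function $\Phi_h(\cdot;I)$ has nonnegative real part and is $L$-Lipschitz, and $\Phi(\zeta)=o(|\zeta|)$ as $\zeta\to\infty$. For each $\epsilon>0$ there is an $\eta>0$, independent of $h$ and $I$, such that $|\Phi_h(\zeta;I)-L(I)\zeta|\leq\epsilon|\zeta|$ if $\zeta\in S$ and $h|\zeta|\leq\eta$. Finally, $\Re\Phi(re^{i\varphi})$ is nonincreasing in $\varphi\in[0,\pi/4]$ for each $r>0$.
\end{lemma}
\end{framed}

\begin{proof}
On $S$ we have $\Re\arcsinh\zeta\geq0$ and $|\arcsinh'\zeta|=|1+\zeta^2|^{-1/2}\leq1$. The ratio $(\arcsinh\zeta)/\zeta$ is therefore bounded by $1$. It tends to $1$ at $0$ and to $0$ at infinity. All claims except the last follow by integration and dominated convergence. For $\zeta=re^{i\varphi}$ we have $\partial_\varphi\Re\arcsinh\zeta=-\Im(\zeta/\sqrt{1+\zeta^2})\leq0$, because $0\leq\arg(1+\zeta^2)\leq2\varphi$.
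\end{proof}

\begin{framed}
\begin{lemma}\label{lm:cons}
For all $s\in\mathbb C$ and $n\gg1$,
\begin{gather}
 e_n(s)\leq C\delta_n(1+|s|)^2\max_{0\leq l\leq j\leq n}\Big(\|M_{l,j}(s)\|\sup_{x\leq x_{l+1}}|Z(x,s)|\Big),\label{eq:cons}\\
 \sup_x|Z(x,s)|\leq Ce^{C|s|^{1/2}},\qquad e_n(s)\leq C\delta_ne^{C|s|^{1/2}}.\label{eq:crude}
\end{gather}
The same holds if $Z_1$ and $Z(0,s)$ are both replaced by one fixed vector.
\end{lemma}
\end{framed}

\begin{proof}
Let $\bar Z_l=\sup_{x\leq x_l}|Z(x,s)|$. The integral of $1+\rho+|b|+|c|$ over $[x_{l-1},x_l]$ is at most $\delta_n$. So the oscillation of $Z$ on this interval is at most $C(1+|s|)\delta_n\bar Z_l$. The second component of $d_l=Z(x_l)-M_lZ(x_{l-1})$ is
\[
 \int_{x_{l-1}}^{x_l}\big[(s\rho-c)\phi-b\phi_x-(s\rho_l-c_l)\phi(x_{l-1})+b_l\phi_x(x_{l-1})\big]\dd x.
\]
The first component is $h$ times the second plus $\int_{x_{l-1}}^{x_l}(\phi_x-\phi_x(x_l))\dd x$. Hence $|d_l|\leq C(1+|s|)^2\bar Z_l\epsilon_l$, where $\epsilon_l$ is the $l^{\rm th}$ integral in \eqref{eq:delta} plus $\delta_nh(1+\rho_l+|b_l|+|c_l|)$. Note that $\sum_l\epsilon_l\leq C\delta_n$, that $|Z_1-Z(0)|\leq Ch$, and that
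\[
 Z_{j+1}-Z(x_j)=M_{0,j}(Z_1-Z(0))-\sum_{l=1}^jM_{l,j}d_l.
\]
Together with the oscillation bound and \eqref{eq:Pn}, this gives \eqref{eq:cons}.

In the norm $(1+|s|)^{1/2}|v|+|p|$ on pairs $(v,p)$ we have
\[
 \log\|M_j\|\leq Ch(1+|s|)^{1/2}(1+\rho_j+|b_j|+|c_j|).
\]
So $\|M_{l,j}\|\leq Ce^{C|s|^{1/2}}$ in the Euclidean norm. Gronwall's inequality in the same weighted norm gives this bound for $Z$, and \eqref{eq:crude} follows.
\end{proof}

\subsection{Convergence results}

The next proposition identifies the exponential growth of the recursion. We will use the fact that for each $\epsilon>0$ there is a positive step function $\bar\rho$ with
\begin{equation}\label{eq:step}
 \int_0^1|\rho-\bar\rho|\,\bar\rho^{-1/2}\dd x\leq\epsilon.
\end{equation}
To obtain it, add $\epsilon^2/4$ to a nonnegative step function within $\epsilon^2/4$ of $\rho$ in $L^1$.

\begin{framed}
\begin{proposition}\label{pr:growth}
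There is an $\omega_1>0$ with the following property. For each $\epsilon>0$ there is a $C$ such that for $n\gg1$, all $\zeta\in S$ and all $0\leq l\leq j\leq n$,
\begin{align}
 \|M_{l,j}(\zeta^2)\|&\leq C\exp\big(\Re\Phi_h(\zeta;[x_l,x_j])+\epsilon|\zeta|\big),\label{eq:up}\\
 |P_n(\omega_1+\zeta^2)|&\geq C^{-1}h\exp\big(\Re\Phi_h(\zeta)-\epsilon|\zeta|\big).\label{eq:low}
\end{align}
\end{proposition}
\end{framed}

\begin{proof}
{\bf Step 1}. We first remove the potential. Fix $K\geq0$ with $K\alpha_0-\beta_0>0$ and $K\alpha_1+\beta_1\geq0$. On each interval $I$ we have $\min_Ig^2\leq\int_I\rho g^2/\int_I\rho$. Partitioning $[0,1]$ into short intervals, we get $\|g\|_\infty^2\leq\eta\|g_x\|_{L^2}^2+C_\eta\|g\|_X^2$ for every $\eta>0$. So we can fix $\omega>0$ such that
\[
 \mathfrak q(g)=\int_0^1e^B\big(g_x^2+(\omega\rho-c)g^2\big)\dd x-Kg(0)^2-Ke^{B(1)}g(1)^2>0
\]
for all nonzero real $g\in H^1(0,1)$. Let $\omega_1=\omega+1$.

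Let $w$ solve $\A w=\omega w$ with $(w,w_x)(0)=(1,-K)$. If $w(x)=0$ for some $x$, then integration by parts gives $\mathfrak q(w1_{[0,x]})=0$, which is impossible. So $w>0$ on $[0,1]$. Since $\mathfrak q(w)=e^{B(1)}w(1)(w_x(1)-Kw(1))$, we also get
\begin{equation}\label{eq:wpos}
 \alpha_1w_x(1)+\beta_1w(1)>0.
\end{equation}
Let $(w_j,w_j')$ solve \eqref{eq:rec} with $s=\omega$ and $(w_1,w_1')=(1,-K)$. By Lemma \ref{lm:cons} it converges uniformly to $(w,w_x)$. So for $n\gg1$ the numbers $m_j=w_j'/w_j$ are uniformly bounded, and $\nu_j=w_{j+1}/w_j=1+O(h)$.

For any solution $(V_j,p_j)$ of \eqref{eq:rec} put $\tilde p_j=p_j-m_jV_j$ and $s'=s-\omega$. This change of variables and its inverse are uniformly bounded. With $p_j^+=p_{j+1}-(w_{j+1}'/w_j)V_j$, the recursion becomes
\begin{equation}\label{eq:gauge}
 p_j^+=(1-hb_j)\tilde p_j+hs'\rho_jV_j,\qquad V_{j+1}=\nu_jV_j+hp_j^+,\qquad\tilde p_{j+1}=p_j^+/\nu_j.
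\end{equation}
Thus one step consists of ${\rm diag}(\nu_j,1-hb_j)$, then $H_{\rho_j/\nu_j}$, then ${\rm diag}(1,1/\nu_j)$, where
\[
 H_t(v,p)=\big(v+h(p+hs'tv),\ p+hs'tv\big).
\]

\noindent{\bf Step 2}. Next we estimate one step. Let $\K$ be the closed first quadrant. For $z_1,z_2\in\K$ we have $\Re(z_1\bar z_2)\geq0$, and so $|z_1+z_2|^2\geq|z_1|^2+|z_2|^2$. Let $s'\in\K\setminus\{0\}$. The set $\mathcal C=\{(v,p):v\neq0,\ p/v\in\K\}$ is invariant under positive diagonal matrices. It is also invariant under $H_t$ for $t>0$, because the maps $\mu\mapsto\mu+hs't$ and $\mu\mapsto\mu/(1+h\mu)$ preserve $\K$. Both components of a vector in $H_t\mathcal C$ are nonzero.

For $r>0$ let $k=\sqrt{s'r}$, $\gamma=2\arcsinh(hk/2)$ and $k_\pm=ke^{\pm\gamma/2}$. The number $e^{\gamma/2}=hk/2+\sqrt{1+h^2k^2/4}$ has modulus at least $1$ and argument in $[0,\arg k]$. So $k_\pm\in\K$. Moreover
\[
 k_+=k_-+hs'r,\qquad k_+k_-=s'r,\qquad1+hk_+=e^\gamma,
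\]
and therefore
\begin{equation}\label{eq:kplus}
 \max\{|k|,h|k|^2\}\leq|k_+|\leq|k|+h|k|^2.
\end{equation}
Define $N_r(v,p)=k_+v+p$. For $z=(v,\mu v)\in\mathcal C$ put $\Delta(t)=k_-+\mu+hs't$. The above identities give
\[
 N_r(z)=v\Delta(r),\qquad N_r(H_tz)=e^\gamma v\Delta(t).
\]
We have $|\Delta(t)|\geq\max\{|k_-|,h|s'|t\}$. Hence, with $t'=\min\{t,r\}$,
\[
 |s'|t'=(t'/r)|k_-||k_+|\leq|k_-|(|k_-|+h|s'|t')\leq2|\Delta(t)|^2.
\]
Integrating $|\Delta'/\Delta|=h|s'|/|\Delta|$ between $r$ and $t$, we obtain
\begin{equation}\label{eq:onestep}
 \Big|\log\frac{|N_r(H_tz)|}{|N_r(z)|}-\Re\gamma\Big|\leq3h|s'|^{1/2}\frac{|t-r|}{\sqrt r}.
\end{equation}
A positive diagonal matrix multiplies $|N_r(z)|$ by a factor lying between its two entries, since $\Re(k_+\bar\mu)\geq0$.

\smallskip
\noindent{\bf Step 3}. We now sum over the steps. Let $s'\in\K$ with $\Re s'\geq1$. Take $\bar\rho$ as in \eqref{eq:step} and use $r=\bar\rho_j:=\bar\rho(x_j)$ in step $j$. By \eqref{eq:delta}, for $n\gg1$,
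\[
 \sum_{j=1}^nh\frac{|\rho_j/\nu_j-\bar\rho_j|}{\sqrt{\bar\rho_j}}\leq2\epsilon,\qquad
 \sum_{j=1}^n\int_{x_{j-1}}^{x_j}|\sqrt\rho-\sqrt{\bar\rho_j}|\dd x\leq2\epsilon.
\]
By the first bound, the errors in \eqref{eq:onestep} add up to at most $6\epsilon|s'|^{1/2}$. By the second, the sum of the numbers $\gamma$ over steps $l+1,\ldots,j$ differs from $\Phi_h(\sqrt{s'};[x_l,x_j])$ by at most $2\epsilon|s'|^{1/2}$.

The diagonal matrices contribute a bounded amount to $\log|N_r|$, because $\sum_j(h|b_j|+|\nu_j-1|)\leq C$ and the terms of this sum tend to zero uniformly. On $\mathcal C$, $|N_r(v,p)|$ is within a factor $\sqrt2$ of $|k_+||v|+|p|$. So by \eqref{eq:kplus} each change of $r$ contributes a bounded amount, and the number of changes is bounded independently of $n$. Passing between $|N_r|$ and the Euclidean norm costs $O(1+\log|s'|)$. Therefore, for a solution with $(V_{l+1},\tilde p_{l+1})\in\mathcal C$,
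\begin{equation}\label{eq:two}
 \Big|\log\frac{|(V_{j+1},\tilde p_{j+1})|}{|(V_{l+1},\tilde p_{l+1})|}-\Re\Phi_h(\sqrt{s'};[x_l,x_j])\Big|\leq9\epsilon|s'|^{1/2}+C.
\end{equation}
If the starting vector is real, then by conjugation this holds whenever $\Re s'\geq1$.

\smallskip
\noindent{\bf Step 4}. Let $l<j$ and start from $(V_{l+1},\tilde p_{l+1})=(1,0)$ or $(1,1)$. By Step 2, $V_{j+1}$ and $\tilde p_{j+1}$ are polynomials in $s$ without zeros in $\Re s>\omega$. Factoring them shows that, for $\Re s\geq0$, their moduli at $s$ do not exceed their moduli at $s+2\omega+1$. Apply \eqref{eq:two} at the latter point and use the Lipschitz property in Lemma \ref{lm:Phi}. Since $\epsilon$ is arbitrary, \eqref{eq:up} follows.

For the solution starting from $Z_1$ we have $V_1>0$ and $\tilde p_1\to K\alpha_0-\beta_0>0$. So it starts in $\mathcal C$, with norm bounded away from zero. From \eqref{eq:Pn} and \eqref{eq:gauge},
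\[
 P_n=a_nV_n+\Big[\big(\tfrac32\alpha_1+h\beta_1\big)(1-hb_n)-\tfrac12\alpha_1\Big]\tilde p_n+\big(\tfrac32\alpha_1+h\beta_1\big)h\rho_ns'V_n,
\]
where $a_n=[\alpha_1(3w'_{n+1}-w_n')/2+\beta_1w_{n+1}]/w_n$ has a positive limit by \eqref{eq:wpos}. For $n\gg1$ the coefficient of $\tilde p_n$ is at least $h/C$, and that of $s'V_n$ is positive. So for $s'\in\K$ the three terms of $P_n/V_n$ lie in $\K$, and $|P_n|\geq C^{-1}h|(V_n,\tilde p_n)|$. Now \eqref{eq:low} follows from \eqref{eq:two} with $l=0$ and $j=n-1$, Lemma \ref{lm:Phi} and $L([x_{n-1},1])\to0$.
\end{proof}

\begin{framed}
\begin{corollary}\label{co:symb}
For each $\epsilon>0$ there are $C,\eta>0$ such that for $n\gg1$ and $\zeta\in S$,
\begin{align}
 |P_n(\zeta^2)|+\max_j|V_j(\zeta^2)|&\leq Ce^{\Re\Phi_h(\zeta)+\epsilon|\zeta|},\label{eq:s1}\\
 |Z(x,\zeta^2)|&\leq Ce^{L([0,x])\Re\zeta+\epsilon|\zeta|}\qquad\forall\,x\in[0,1],\label{eq:s2}\\
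 e_n(\zeta^2)&\leq C\delta_ne^{L\Re\zeta+\epsilon|\zeta|}\qquad\text{if }h|\zeta|\leq\eta.\label{eq:s3}
\end{align}
\end{corollary}
\end{framed}

\begin{proof}
Taking $l=0$ in \eqref{eq:up} gives \eqref{eq:s1}. Letting $n\to\infty$ in the same inequality, with $\zeta$ fixed and $x_j\to x$, gives \eqref{eq:s2} by Lemmas \ref{lm:Phi} and \ref{lm:cons}. For \eqref{eq:s3}, insert \eqref{eq:up} and \eqref{eq:s2} with a smaller $\epsilon$ into \eqref{eq:cons}. Then use Lemma \ref{lm:Phi} and $\max_lL([x_l,x_{l+1}])\to0$.
\end{proof}

\section{Initial and final states}\label{sec4}

We first show that a state is determined by its power series. We then describe the domain $\Omega$.

\begin{framed}
\begin{lemma}\label{lm:jets}
Let $g\in\G$. Then $|J_k(g)|\leq C(\|\A^kg\|_X+\|\A^{k+1}g\|_X)$ with $C$ independent of $k$ and $g$. If $J_k(g)=0$ for all $k$, then $g=0$.
\end{lemma}
\end{framed}

\begin{proof}
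Let $E(\cdot,\xi)$ solve $\A E=0$ with value $0$ and derivative $1$ at $\xi$. By Gronwall's inequality, $|E_x|\leq C_0$ and $|E(x,\xi)|\leq C_0|x-\xi|$. The function $g$ is the sum of $\int_0^xE(x,\xi)\rho(\xi)\A g(\xi)\dd\xi$ and an element of the two-dimensional kernel of the differential operator $\A$. All norms on this kernel are equivalent. Hence $\|g\|_{C^1}\leq C(\|g\|_X+\|\A g\|_X)$. Applied to $\A^kg$, this gives the first claim and also $\|\A^kg\|_{C^1}\leq D^{k+1}(2k)!$ for some $D$.

Suppose that all the functions $\A^kg$ and their first derivatives vanish at some $a\in[0,1)$. This holds at $a=0$ if all $J_k(g)$ vanish. For $x\in[a,a+d]\cap[0,1]$, iterate the formula $g(x)=\int_a^xE(x,\xi)\rho(\xi)\A g(\xi)\dd\xi$ $k$ times. A product of $k$ positive numbers with sum at most $d$ is at most $(d/k)^k$. So
\[
 |g(x)|\leq C_0^k\Big(\frac dk\Big)^k\frac{\|\rho\|_{L^1}^k}{k!}D^{k+1}(2k)!\leq D\big(4C_0D\|\rho\|_{L^1}d\big)^k.
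\]
For a small $d$ independent of $a$, this tends to zero as $k\to\infty$. Then $g$, and hence every $\A^kg$, vanishes on $[a,a+d]\cap[0,1]$. Finitely many repetitions give $g=0$.
\end{proof}

Let $\kappa_*=\max_{r>0}r\sqrt{\cosh r}/\sinh r=1.0813\ldots$; the maximum is attained near $r=1.606$.

\begin{framed}
\begin{lemma}\label{lm:geom}
We have $L<L_*\leq\kappa_*L$, and $L_*=\kappa_*L$ if $\theta$ is constant. The function $\chi$ is even and $1$-Lipschitz, it is positive exactly on $(-L_*,L_*)$, and
\begin{equation}\label{eq:chib}
 L-|\xi|\leq\chi(\xi)\leq\min\{L,\,L_*-|\xi|\}.
\end{equation}
So $\Omega$ is a domain with $Q_L\subsetneq\Omega\subsetneq Q_{L_*}$, whose boundary passes through $\pm L$ and $\pm iL_*$.
\end{lemma}
\end{framed}

\begin{proof}
Let $k(t)=\Re[2\arcsinh(t(1+i)/2)]/t$, so that $\Re\Phi(a+ia)/a=\int_0^1\sqrt\rho\,k(a\sqrt\rho)\dd x$. If $2\arcsinh(t(1+i)/2)=r+i\beta$, then $\cosh(r+i\beta)=1+it^2$, which gives $t^2=\sinh^2r/\cosh r$. So $\max k=\kappa_*$. This proves $L_*\leq\kappa_*L$, with equality for constant $\theta$.

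The function $(2\arcsinh(\zeta/2)-\zeta)/\zeta^3$ is bounded on $S$ and is $O(|\zeta|^{-2})$ at infinity. Rotating the path of integration from the upper edge of $S$ to the real axis gives
\[
 \int_0^\infty\frac{k(t)-1}{t^2}\dd t=\Re\Big[(1+i)^2\int_0^\infty\frac{2\arcsinh(a/2)-a}{a^3}\dd a\Big]=0.
\]
These integrals converge absolutely and $\rho\in L^1$. So by Fubini's theorem,
\[
 \int_0^\infty\Big(\frac{\Re\Phi(a+ia)}a-L\Big)\frac{{\rm d}a}{a^2}=\|\rho\|_{L^1}\int_0^\infty\frac{k(t)-1}{t^2}\dd t=0.
\]
The integrand on the left is negative for large $a$, so it is positive somewhere. Thus $L_*>L$. By Lemma \ref{lm:Phi}, the supremum defining $L_*$ is then attained at some $a_*>0$.

Conjugation shows that $\chi$ is even, and $|\Im\zeta|\leq\Re\zeta$ shows that it is $1$-Lipschitz. Small circular crosscuts give the lower bound in \eqref{eq:chib}. The upper bound holds because each crosscut meets the real axis and both edges of $S$. Finally, on the crosscut $|\zeta|=\sqrt2a_*$ we have $|\Im\zeta|\leq a_*$ and, by Lemma \ref{lm:Phi}, $\Re\Phi(\zeta)\geq L_*a_*$. Hence $\chi(\xi)>0$ for $|\xi|<L_*$.
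\end{proof}

The next lemma is the dual form of \eqref{eq:chi}. Its proof uses the Hex theorem \cite{Ga}: color the vertices of a rectangular grid, triangulated by parallel diagonals, black or white; then either a black edge path joins the bottom to the top, or a white edge path joins the left side to the right side.

\begin{framed}
\begin{lemma}\label{lm:path}
Let $\Im z\geq0$ and $\Re z>\chi(\Im z)$. Then there are $\epsilon>0$ and a piecewise smooth path $\Pi$ in $S$ from $0$ to $\infty$, which coincides with the lower edge of $S$ near $0$ and near $\infty$, such that $\Re(z\zeta-\Phi(\zeta))\geq\epsilon\Re\zeta$ on $\Pi$.
\end{lemma}
\end{framed}

\begin{proof}
Let $\xi=\Im z$ and $3\epsilon=\Re z-\chi(\xi)$. Write $\zeta=a(1+i\vartheta)$ with $a>0$ and $|\vartheta|\leq1$, and put $\Psi=\Re\Phi(\zeta)/a+\xi\vartheta$. Since $\Re(z\zeta-\Phi(\zeta))=a(\Re z-\Psi)$, we need a path on which $\Psi\leq\chi(\xi)+2\epsilon$. By Lemma \ref{lm:Phi} there are $0<a_0<a_1$ such that $\Re\Phi(\zeta)/a$ oscillates by at most $\epsilon$ on each of the sets $a\leq a_0$ and $a\geq a_1$.

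Take a grid on the rectangle $[a_0,a_1]\times[-1,1]$ so fine that $\Psi$ oscillates by less than $\epsilon/2$ on each cell. Color a vertex black if $\Psi>\chi(\xi)+\epsilon/2$ there, and white otherwise. A black path from the bottom to the top would be a crosscut with $\min\Psi>\chi(\xi)$, which contradicts \eqref{eq:chi}. So a white path joins $a=a_0$ to $a=a_1$, and $\Psi\leq\chi(\xi)+\epsilon$ along it. Continue each end of this path, first to $\vartheta=-1$ with $a$ fixed, and then along $\vartheta=-1$ to $0$ and to $\infty$, respectively. Since $\xi\geq0$, this increases $\Psi$ by at most $\epsilon$.
\end{proof}

\section{Motion planning}\label{sec5}

Let $J\subset[0,T]$ be a compact interval, let $y\in C^\infty(J)$ be real, and define $v_j$ and $f_n$ by \eqref{eq:param}. We call $y$ {\em admissible on $J$} if there is a $u\in C^\infty(J;C^1[0,1])$ with two properties. First, for some $D$, all $t\in J$ and all $k\geq0$,
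\begin{equation}\label{eq:adm}
\begin{gathered}
 u(0,t)=\alpha_0y(t),\qquad u_x(x,t)=-\beta_0y(t)+\int_0^x(\rho u_t-bu_x-cu),\\
 \|\partial_t^ku(t)\|_{C^1[0,1]}\leq D^{k+1}(2k)!.
\end{gathered}
\end{equation}
Second, with $f=\alpha_1u_x(1,\cdot)+\beta_1u(1,\cdot)$, for each $m\geq0$ and $n\gg1$,
\begin{equation}\label{eq:rate}
 \|f_n-f\|_{C^m(J)}+\max_{1\leq j\leq n}\|v_j-u(x_j,\cdot)\|_{C^m(J)}\leq C_m\delta_n.
\end{equation}
By \eqref{eq:adm}, $u$ solves \eqref{eq:pde}--\eqref{eq:bc}, $\A^ku(t)=\partial_t^ku(t)$ and $J_k(u(t))=y^{(k)}(t)$. Lemma \ref{lm:jets}, applied to the imaginary part, shows that $u(t)$ is real. It also shows that $u(t)$ is the only element of $\G$ with these values of $J_k$. Two consequences will be used below. If $y$ is admissible on two overlapping intervals, then it is admissible on their union. If $y$ is admissible on $[0,T]$ and satisfies \eqref{eq:ends}, then $u(0)=u_0$ and $u(T)=u_T$.

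\begin{framed}
\begin{proposition}\label{pr:gev}
Every real $y\in G_\alpha(J)$ with $1<\alpha<2$ is admissible on $J$.
\end{proposition}
\end{framed}

\begin{proof}
Write $\phi(\cdot,s)=\sum_k\phi_ks^k$. By \eqref{eq:crude} and Cauchy's estimate on $|s|=(k+1)^2$, we have $\|\phi_k\|_{C^1}\leq C^{k+1}/(k!)^2$. Likewise, the $k^{\rm th}$ Taylor coefficients of $P_n-P$ and $V_j-\phi(x_j,\cdot)$ are bounded by $\delta_nC^{k+1}/(k!)^2$. Also $|y^{(k+m)}|\leq D^{k+m+1}(k!)^\alpha(m!)^2$ for some $D$. So the series $u=\sum_k\phi_ky^{(k)}$ converges with all its time derivatives, and it satisfies \eqref{eq:rate} and the bound in \eqref{eq:adm}. The equations in \eqref{eq:adm} follow by comparing powers of $s$ in \eqref{eq:phi}.
\end{proof}

Near $t=0$ and $t=T$ we use contour integrals in place of the above series. For an even power series $F$ with real coefficients which is holomorphic near the segment $[-iR,iR]$, let
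\[
 Y(\tau)=\frac1{\sqrt{4\pi\tau}}\int_{-R}^RF(i\xi)e^{-\xi^2/(4\tau)}\dd\xi,\qquad\tau>0.
\]
This function is real-valued and real analytic.

\begin{framed}
\begin{proposition}\label{pr:end}
In each of the following cases, $Y$ extends smoothly to $\tau=0$, with $(-1)^kY^{(k)}(0)=F^{(2k)}(0)$ for all $k$.

\noindent(i) If $F$ is holomorphic near $\overline\Omega$ and $R>L_*$ is close enough to $L_*$, then $Y(T-t)$ is admissible on $[0,T]$.

\noindent(ii) If $F$ is holomorphic near $\overline{Q_R}$ and $R>L_*$, then $Y(t)$ is admissible on $[0,T]$.

\noindent(iii) If $F$ is holomorphic near $\overline{Q_R}$ and $R>L$, then for $y(t)=Y(T-t)$ there are $u\in C^\infty([0,T];C^1[0,1])$ and $A>0$ such that \eqref{eq:adm} holds on $[0,T]$ and \eqref{eq:rate} holds with $J=[0,T-Ah]$.
\end{proposition}
\end{framed}

\begin{proof}
{\bf Step 1}. We represent $Y$ by exponentials. In case (i) let $d=R-L_*$. Let $\Lambda$ be the path which goes straight from $-iR$ to $d-iL_*$, then follows the graph $\Re z=\chi(\Im z)+d$ to $d+iL_*$, and then goes straight to $iR$. For small $d$, $F$ is holomorphic near the closed region bounded by $\Lambda$ and $-\Lambda$. By \eqref{eq:chib}, on $\Lambda$ we have
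\[
 \Re z\geq\chi(\Im z)+d\geq L+d-|\Im z|.
\]
In cases (ii) and (iii) let $\Lambda$ be the right half of $\partial Q_R$, from $-iR$ to $iR$.

Let $\vartheta=1$ in cases (i) and (ii), and fix $\vartheta\in(L/R,1)$ in case (iii). For $z\in\Lambda$ let $\ell_z$ be the ray from $0$ through $1-i\vartheta$ if $\Im z\geq0$, and through $1+i\vartheta$ otherwise. In all cases there is an $\epsilon>0$ such that
\begin{equation}\label{eq:ray}
 \Re(z\zeta)\geq L\Re\zeta+2\epsilon|\zeta|\qquad\forall\,z\in\Lambda,\ \zeta\in\ell_z.
\end{equation}
For $\tau>0$ the function $z\mapsto\int_0^\infty e^{-\tau\zeta^2-z\zeta}\dd\zeta$ is entire, and its even part is $\frac12\sqrt{\pi/\tau}\,e^{z^2/(4\tau)}$. Since $F$ is even, the integral of $F$ times this function over $[-iR,iR]$ equals $\pi iY(\tau)$. Deform $[-iR,iR]$ to $\Lambda$, and then rotate the $\zeta$-path to $\ell_z$. The rotation is allowed because $e^{-z\zeta}$ decays in the directions close to $\ell_z$, while $e^{-\tau\zeta^2}$ is bounded on $S$ and has Gaussian decay in the remaining directions. We obtain
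\begin{equation}\label{eq:Yrep}
 Y(\tau)=\frac1{\pi i}\int_\Lambda F(z)\int_{\ell_z}e^{-\tau\zeta^2-z\zeta}\dd\zeta\dd z.
\end{equation}
By \eqref{eq:ray} the right side is smooth for $\tau\geq0$. Cauchy's formula on the closed curve formed by $\Lambda$ and $-\Lambda$ gives
\[
 (-1)^kY^{(k)}(0)=\frac{(2k)!}{\pi i}\int_\Lambda\frac{F(z)}{z^{2k+1}}\dd z=F^{(2k)}(0).
\]

\noindent{\bf Step 2}. In cases (i) and (iii) put $\tau=T-t$ and $s=\zeta^2$. In case (ii) put $\tau=t$ and $s=-\zeta^2$, which equals $\bar\zeta^2$ on $\ell_z$. Then $\partial_t$ acts on the integrand of \eqref{eq:Yrep} as multiplication by $s$. The bounds in Corollary \ref{co:symb} are invariant under conjugation, so they apply in all three cases.

Define $u(x,t)$ by inserting the factor $\phi(x,s)$ in \eqref{eq:Yrep}. By \eqref{eq:s2} and \eqref{eq:ray}, $\|\partial_t^ku(t)\|_{C^1}\leq C\int_0^\infty a^{2k}e^{-\epsilon a}\dd a$. Together with \eqref{eq:phi}, this gives \eqref{eq:adm}.

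The function $\partial_t^m(f_n-f)$ is obtained by inserting the factor $s^m(P_n(s)-P(s))$ in \eqref{eq:Yrep}. Take $\eta>0$ at most as large as in \eqref{eq:s3}. The part $|\zeta|\leq\eta/h$ of the integral is $O(\delta_n)$ by \eqref{eq:s3} and \eqref{eq:ray}. On the remaining part, the contribution of $P$ is exponentially small in $1/h$ by \eqref{eq:s2}. So it suffices to prove that
\[
 \mathcal R=\int_{\zeta\in\ell_z,\ |\zeta|>\eta/h}s^mP_n(s)e^{-\tau\zeta^2-z\zeta}\dd\zeta
\]
is exponentially small in $1/h$, uniformly in $z$ and $t$. We will use only the bound \eqref{eq:s1}. Hence the same argument, with $V_j$ and $\phi(x_j,\cdot)$ in place of $P_n$ and $P$, gives the rest of \eqref{eq:rate}.

\smallskip
\noindent{\bf Step 3}. Consider case (i). By symmetry we may suppose that $\Im z\geq0$. A path given by Lemma \ref{lm:path} for one point also serves for nearby points, with a smaller constant. By compactness there are $\epsilon'>0$ and finitely many paths such that, for each $z$ in the upper half of $\Lambda$, one of these paths $\Pi$ satisfies $\Re(z\zeta-\Phi(\zeta))\geq2\epsilon'|\zeta|$ on $\Pi$. Take $\eta$ so small that all these paths coincide with $\ell_z$ for $|\zeta|\leq\eta$.

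The integrand of $\mathcal R$ is entire, and the dilated path $\Pi/h$ coincides with $\ell_z$ near infinity. So we may replace $\ell_z$ by $\Pi/h$ in $\mathcal R$. On $\Pi/h$ we have $|e^{-\tau\zeta^2}|\leq1$, and $|P_n(\zeta^2)e^{-z\zeta}|\leq Ce^{-\epsilon'|\zeta|}$ by \eqref{eq:s1}. Therefore
\[
 |\mathcal R|\leq Ch^{-2m-1}\int_{\zeta\in\Pi,\ |\zeta|>\eta}|\zeta|^{2m}e^{-\epsilon'|\zeta|/h}\,|{\rm d}\zeta|,
\]
which is exponentially small.

In case (ii), on $\ell_z$ we have $\Re(z\zeta)=R\Re\zeta$ and $\Re\Phi_h(\zeta)\leq L_*\Re\zeta$. Since $R>L_*$, the claim follows from \eqref{eq:s1} without any deformation.

In case (iii) we have $|P_n(\zeta^2)e^{-z\zeta}|\leq Ce^{(L+1)|\zeta|}$ on $\ell_z$. If $\tau\geq Ah$ and $|\zeta|>\eta/h$, then $\tau\Re\zeta^2\geq A\eta(1-\vartheta^2)|\zeta|/2$. It suffices to choose $A$ with $A\eta(1-\vartheta^2)/2\geq L+2$.
\end{proof}

We now prove the converse. The idea is to represent $y$ by exponentials, using the $n^{\rm th}$ scheme only for frequencies $|s|$ of order $n^2$.

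\begin{framed}
\begin{proposition}\label{pr:nec}
Let $y\in C^\infty[0,T]$ satisfy $y^{(k)}(0)=0$ for all $k\geq0$, and let $f_n=P_n(\partial_t)y$. Let $\tau_n\geq0$ with $n\tau_n\to0$. If
\[
 \limsup_{n\to\infty}\|f_n\|_{L^1(0,T-\tau_n)}^{1/n}\leq1,
\]
then the series $\sum_ky^{(k)}(T)z^{2k}/(2k)!$ is holomorphic on $\Omega$.
\end{proposition}
\end{framed}

\begin{proof}
{\bf Step 1}. By \eqref{eq:low}, for $n\gg1$ the polynomial $P_n$ has no zeros in $\Re s\geq\omega_1$. On this half-plane define
\[
 W_n(s)=\frac1{P_n(s)}\int_0^{T-\tau_n}e^{s(T-t)}f_n(t)\dd t=\int_0^{T-\tau_n}e^{s(T-t)}y(t)\dd t+e^{s\tau_n}\frac{B_n(s)}{P_n(s)}.
\]
The second equality comes from integration by parts, and $B_n$ is a polynomial of degree less than $n$. Let $D_n=W_{n+1}-W_n$ and $\tau_n'=\max\{\tau_n,\tau_{n+1}\}$. The second expression shows that $e^{-s\tau_n'}D_n(s)$ is bounded on the half-plane. The first shows that, for fixed $n$, $W_n(s)=O(|s|^{-n})$ on the upward oriented line $\ell=\{\Re s=\omega_1\}$.

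For $\tau\in(0,T)$ and $z$ in the sector $\Sigma=\{\Re z<-|\Im z|\}$ let
\[
 E(s)=e^{z\sqrt s-\tau s},\qquad G_\tau(z)=\frac1{2\pi i}\int_\ell E(s)W_n(s)\dd s.
\]
If $\tau_n'\leq\tau$, then closing the contour to the right gives $\int_\ell ED_n=0$. So the integral defining $G_\tau$ is the same for all large $n$, and we use this common value. The function $G_\tau$ is holomorphic on $\Sigma$.

The solution of $P_n(\partial_t)\tilde y=f_n1_{[0,T-\tau_n]}$ with zero initial data equals $y$ on $[0,T-\tau_n]$, and its Laplace transform is $e^{-sT}W_n(s)$. Take $n\geq k+2$ large. Dominated convergence and Laplace inversion give
\begin{equation}\label{eq:Gjet}
 \lim_{z\to0,\ z<0}G_\tau^{(2k)}(z)=\frac1{2\pi i}\int_\ell s^ke^{-\tau s}W_n(s)\dd s=y^{(k)}(T-\tau).
\end{equation}

\noindent{\bf Step 2}. Fix $\epsilon>0$ and write $s=\omega_1+\zeta^2$ with $\zeta\in S$, so that $\ell$ corresponds to $\partial S$. With $h'=1/(n+2)$, the Lipschitz property of $\Phi$ gives $|\Phi_h(\zeta)-\Phi_{h'}(\zeta)|\leq2Lh|\zeta|$. So by \eqref{eq:low} and the hypothesis there is an $N$ such that for $n\geq N$,
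\begin{equation}\label{eq:Wb}
 |W_n(s)|+|W_{n+1}(s)|\leq C\exp\big(\epsilon n-\Re\Phi_h(\zeta)+2\epsilon|\zeta|\big)\qquad\forall\,\zeta\in\partial S.
\end{equation}
For fixed $n$, the function $D_n(s)\exp(-s\tau_n'+\Phi_h(\zeta)-3\epsilon\zeta)$ is holomorphic and bounded on $S$, because $\Phi(\zeta)=o(|\zeta|)$. On $\partial S$ it is at most $Ce^{\epsilon n}$, because $3\Re\zeta\geq2|\zeta|$. The Phragm\'en--Lindel\"of principle gives
\begin{equation}\label{eq:Db}
 |D_n(s)|\leq C\exp\big(\epsilon n-\Re\Phi_h(\zeta)+3\epsilon|\zeta|+\tau_n'|s|\big)\qquad\forall\,\zeta\in S.
\end{equation}

\noindent{\bf Step 3}. Let $\Gamma$ be a crosscut. Let $\Gamma_n$ be its image under $\zeta\mapsto\omega_1+(n+1)^2\zeta^2$, and let $I_n$ be the segment of $\ell$ with the same endpoints as $\Gamma_n$. Cauchy's theorem gives
\[
 \int_{I_{n+1}}EW_{n+1}-\int_{I_n}EW_n=\int_{I_{n+1}\setminus I_n}EW_{n+1}+\int_{\Gamma_n}ED_n.
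\]
On $\ell\setminus I_n$ we have $|\zeta|\geq n/C$. So by \eqref{eq:Wb}, $\int_{\ell\setminus I_n}EW_n\to0$ if $z$ is real and sufficiently negative. For such $z$, summing over $n$ yields
\begin{equation}\label{eq:tele}
 2\pi i\,G_\tau(z)=\int_{I_N}EW_N+\sum_{n\geq N}\Big(\int_{I_{n+1}\setminus I_n}EW_{n+1}+\int_{\Gamma_n}ED_n\Big).
\end{equation}
In the $n^{\rm th}$ term the paths have length $O(n^2)$. At each point of these paths, $\zeta$ and $\sqrt s$ are within a bounded distance of $(n+1)\zeta'$ for some $\zeta'\in\Gamma$, and $\tau_n'|s|=o(n)$. Also $|e^{-\tau s}|\leq1$. By \eqref{eq:Wb} and \eqref{eq:Db}, the $n^{\rm th}$ term is at most
\[
 \exp\Big(n\max_{\zeta'\in\Gamma}\big[\Re(z\zeta'-\Phi(\zeta'))+3\epsilon|\zeta'|+\epsilon\big]+o(n)\Big),
\]
uniformly for $z$ in bounded sets and $\tau\in[0,T]$. Let $U_{\Gamma,\epsilon}$ be the set of $z$ for which this maximum is negative. On $U_{\Gamma,\epsilon}$ the right side of \eqref{eq:tele} is holomorphic in $z$, and it converges locally uniformly as $\tau\to0$.

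The sets $U_{\Gamma,\epsilon}$ and $\Sigma$ are open and convex, and each contains all sufficiently negative real numbers. So any two of the functions just obtained agree on the connected intersection of their domains. By \eqref{eq:chi}, the union of the sets $U_{\Gamma,\epsilon}$ is $U=\{\Re z<\chi(\Im z)\}$. By \eqref{eq:chib}, $U$ contains $\Sigma$ and $0$. Thus each $G_\tau$ extends holomorphically to $U$, and these extensions converge locally uniformly to a function $G_0$ as $\tau\to0$. From \eqref{eq:Gjet} we get $G_0^{(2k)}(0)=y^{(k)}(T)$. The function $(G_0(z)+G_0(-z))/2$ is holomorphic on $U\cap(-U)=\Omega$ and has the required Taylor series.
\end{proof}

We can now state and prove the main result.

\begin{framed}
\begin{theorem}\label{th:main}
Assume \eqref{eq:coef} and \eqref{eq:delta}. Let $T>0$ and $u_0,u_T\in\G$, and suppose that $F_{u_0}$ is holomorphic near $\overline{Q_{L_*}}$. Define $v_j$ and $f_n$ from $y$ by \eqref{eq:param}.

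\smallskip
\noindent(a) Suppose that $F_{u_T}$ is holomorphic near $\overline\Omega$. Let $y$ be given by \eqref{eq:y}, with $R_0,R_T>L_*$ close enough to $L_*$. Then $y$ is smooth and satisfies \eqref{eq:ends}. There is an $f\in C^\infty[0,T]$ whose state trajectory $u$ satisfies $u(0)=u_0$ and $u(T)=u_T$, and for each $m\geq0$ and $n\gg1$,
\begin{equation}\label{eq:main}
 \|f_n-f\|_{C^m[0,T]}+\max_{1\leq j\leq n}\|v_j-u(x_j,\cdot)\|_{C^m[0,T]}\leq C_m\delta_n.
\end{equation}

\noindent(b) Suppose that $F_{u_T}$ is not holomorphic on $\Omega$. Then for every $y\in C^\infty[0,T]$ satisfying \eqref{eq:ends}, and every sequence $\tau_n\geq0$ with $\tau_n=o(h)$,
\[
 \limsup_{n\to\infty}\|f_n\|_{L^1(0,T-\tau_n)}^{1/n}>1.
\]

\noindent(c) Suppose that $F_{u_T}$ is holomorphic near $\overline{Q_L}$. Take $R_0$ as in (a) and $R_T>L$ close enough to $L$. Then for some $A>0$ the conclusions of (a) hold with $[0,T]$ replaced by $[0,T-Ah]$ in \eqref{eq:main}. The slowed inputs $\tilde f_n(t)=f_n((1-Ah/T)t)$ satisfy $\|\tilde f_n-f\|_{C^m[0,T]}\leq C_m\delta_n$.
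\end{theorem}
\end{framed}

\begin{proof}
(a) Apply Proposition \ref{pr:end}(ii) to $F(z)=F_{u_0}(iz)$ with $R=R_0$. It shows that $y$ is admissible on $[0,T/4]$ and that $y^{(k)}(0)=J_k(u_0)$. Apply Proposition \ref{pr:end}(i) to $F=F_{u_T}$ with $R=R_T$. It shows that $y$ is admissible on $[3T/4,T]$ and that $y^{(k)}(T)=J_k(u_T)$. On $[T/8,7T/8]$, $y$ is a sum of products of real analytic functions and $G_\alpha$ functions. So it is admissible there by Proposition \ref{pr:gev}. The claim now follows from the discussion below \eqref{eq:rate}.

(b) Let $y_0$ be the flat output given by (a) for the states $u_0$ and $0$. The functions $P_n(\partial_t)y_0$ are uniformly bounded. All derivatives of $y-y_0$ vanish at $0$, and its $k^{\rm th}$ derivative at $T$ is $J_k(u_T)$. If the upper limit were at most $1$, then Proposition \ref{pr:nec} applied to $y-y_0$ would show that $F_{u_T}$ is holomorphic on $\Omega$.

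(c) Repeat the proof of (a), using Proposition \ref{pr:end}(iii) in place of (i). The identity $u(T)=u_T$ relies only on \eqref{eq:adm}, so it remains valid. The last claim follows because $f$ is smooth and $h\leq\delta_n$.
\end{proof}

Theorem \ref{th:main} gives the threshold for growth conditions of the type used in \cite{CN}. Let $\G_R$ be the set of $g\in\G$ with $\sup_kR^{2k}\|\A^kg\|_X/(2k)!<\infty$.

\begin{framed}
\begin{corollary}\label{co:thr}
Assume \eqref{eq:coef} and \eqref{eq:delta}. If $R>L_*$, then Theorem \ref{th:main}(a) applies to all $u_0,u_T\in\G_R$. If $0<R<L_*$, then there is a $u_T\in\G_R$ which can be reached from $u_0=0$ by a smooth input and to which Theorem \ref{th:main}(b) applies.
\end{corollary}
\end{framed}

\begin{proof}
For $g\in\G_R$, Lemma \ref{lm:jets} shows that $F_g$ converges for $|z|<R$. Since $\Omega\subset Q_{L_*}$, the first claim follows.

For the second claim, fix $\epsilon>0$ and take $\bar\rho$ as in \eqref{eq:step}. For $a\geq1$ and $\phi=\phi(\cdot,-a^2)$ let $\mathcal E=a^2\bar\rho\phi^2+\phi_x^2$. On each interval where $\bar\rho$ is constant,
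\[
 |\mathcal E_x|\leq\big(a|\rho-\bar\rho|\bar\rho^{-1/2}+|c|\bar\rho^{-1/2}+2|b|\big)\mathcal E.
\]
At each of the finitely many jumps of $\bar\rho$, $\mathcal E$ changes by a bounded factor. Hence for each $\epsilon>0$ we have $\|\phi(\cdot,-a^2)\|_{C^1}\leq C_\epsilon e^{\epsilon a}$ for all $a\geq0$. Choose $R'$ with $\max\{R,L\}<R'<L_*$ and let
\[
 u_T=\int_0^\infty e^{-R'a}\phi(\cdot,-a^2)\dd a.
\]
By \eqref{eq:phi}, applying $\A^k$ inserts the factor $(-a^2)^k$ in this integral. So $\|\A^ku_T\|_X\leq C_\epsilon(2k)!/(R'-\epsilon)^{2k+1}$, and $u_T\in\G_R$. Moreover $J_k(u_T)=(-1)^k(2k)!/R'^{\,2k+1}$, that is, $F_{u_T}(z)=R'/(R'^2+z^2)$. By Lemma \ref{lm:geom}, the poles $\pm iR'$ lie in $\Omega$ and outside $\overline{Q_L}$. So parts (b) and (c) of Theorem \ref{th:main} both apply.
\end{proof}

\begin{remark}
The states in \cite[Theorem 5.4]{CN} belong to $\G_R$ for every $R$, and the coefficients there give $\delta_n=O(h)$. The flat outputs used there lie in $G_\alpha([0,T])$. So Proposition \ref{pr:gev} shows that the inputs constructed in \cite{CN} also converge at first order in every $C^m[0,T]$.
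\end{remark}

\begin{remark}
The assumption on $u_0$ can be met by waiting. For any $g\in X$ and $t_0>0$, analyticity of $\mathbb T$ gives $\|\A^k\mathbb T_{t_0}g\|_X\leq D^{k+1}k!$. So the state reached from $g$ with zero input belongs to every $\G_R$. We do not claim that the assumption on $u_0$ is necessary. Theorem \ref{th:main} also does not decide whether the unmodified inputs $f_n$ converge when $F_{u_T}$ is holomorphic on $\Omega$ but not near $\overline\Omega$.
\end{remark}

\section{Example}\label{sec6}

For constant diffusion the domain $\Omega$ can be written explicitly. For $0\leq\vartheta\leq1$ let
\[
 \kappa(\vartheta)=\sup_{r>0}H(r,\vartheta),\qquad H(r,\vartheta)=\Big(\frac{r^2}{\sinh^2r}+\vartheta^2\frac{r^2}{\cosh^2r}\Big)^{1/2}.
\]

\begin{framed}
\begin{proposition}
If $\theta=1$, then
\[
 \Omega=\{z:|\Re z|+\vartheta|\Im z|<\kappa(\vartheta)\ \text{ for all }\vartheta\in[0,1]\}.
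\]
Here $\kappa(\vartheta)=1$ for $\vartheta\leq1/\sqrt3$ and $\kappa(1)=\kappa_*$.
\end{proposition}
\end{framed}

\begin{proof}
Write $\zeta=2\sinh(r+i\beta)$ with $|\beta|<\pi/2$, and let $\vartheta=\Im\zeta/\Re\zeta=\tan\beta/\tanh r$. Then $(r,\vartheta)\in(0,\infty)\times[-1,1]$ are coordinates on $S\setminus\{0\}$, and the quotient in \eqref{eq:chi} equals $\Psi=H(r,\vartheta)+\xi\vartheta$. Each curve on which $r$ is constant is a crosscut, and each crosscut meets every ray on which $\vartheta$ is constant. Therefore
\[
 \sup_r\min_\vartheta\Psi\leq\chi(\xi)\leq\min_\vartheta\sup_r\Psi.
\]
The function $\Psi$ is convex in $\vartheta$. With $t=\tanh r$,
\[
 \partial_rH^2=\frac{2r}{\cosh^2r}\Big[\vartheta^2(1-rt)-\frac{r-t}{t^3}\Big],\qquad\frac{r-t}{t^3}=\sum_{k\geq0}\frac{t^{2k}}{2k+3}.
\]
The bracket decreases in $r$, starting from $\vartheta^2-1/3$. So $\Psi$ is quasi-concave in $r$, and $\kappa(\vartheta)=1$ for $\vartheta^2\leq1/3$. By Sion's theorem \cite{Si}, the minimum and the supremum can be interchanged for a continuous function which is quasi-convex in a variable ranging over a compact interval and quasi-concave in a variable ranging over an interval. Hence $\chi(\xi)=\min_{0\leq\vartheta\leq1}(\kappa(\vartheta)-\vartheta|\xi|)$, which gives the formula for $\Omega$. Finally $H(r,1)=2r\sqrt{\cosh2r}/\sinh2r$, so $\kappa(1)=\kappa_*$.
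\end{proof}

Consider the heat equation $u_t=u_{xx}$ with $u_x(0,t)=0$ and $u_0=0$, and the two final states
\[
 u_T^-(x)=\frac1{R^2-x^2},\qquad u_T^+(x)=\frac1{R^2+x^2},\qquad R>1.
\]
Both are reachable, and neither satisfies the hypotheses of \cite{CN}. For $u_T^-$ the method converges at first order for every $R>1$. For $u_T^+$ it does so when $R>\kappa_*$. When $1<R<\kappa_*$, the inputs for $u_T^+$ grow exponentially along a subsequence for every flat output satisfying \eqref{eq:ends}, while the slowed inputs of Theorem \ref{th:main}(c) converge at first order.

\end{document}
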